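# Sharp Large Deviation Bounds for Adaptive Conformal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the miscoverage frequency of adaptive conformal inference can stray from its target over $T$ steps of a hidden Markov model. Gibbs and Candès stated a large deviation bound for this problem. We show that their bound is false in general. Under the same assumptions we prove a Bernstein inequality whose variance term has the optimal constant and whose linear term has the optimal dependence on the spectral gap. The inequality holds for every step size $\gamma$ and every score distribution. When the marginal miscoverage curve is not flat at the target, it improves their rate $\min\{T^{-1/2},(\gamma T)^{-1}\}$ to $\min\{T^{-1/2},(\sqrt{\gamma}\,T)^{-1}\}$ and gives the exact transition between these two regimes. We also show that without shift the stationary error count is dominated by a binomial in convex order, and we give a bound for slow shifts that allows the scores to be refit online.

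## 1 Introduction

Prediction sets are often used in environments that change while the predictor is running, such as financial markets and electricity grids. In these settings a method is usually judged by its recent track record. A set that covers 90% of outcomes over a decade is of little comfort if it covers half of them during one bad month. It is therefore important to know how likely such a month is.

In this paper we answer this question for *adaptive conformal inference* (ACI), introduced by Gibbs and Candès [7]. Pairs $(X_t,Y_t)$ arrive one at a time, and before seeing $Y_t$ we must report a set that should miss it a fraction $\alpha\in(0,1)$ of the time. Our object of study is the probability that the fraction of misses in a window of length $T$ differs from $\alpha$ by at least $\epsilon$.

Theorem 4.1 of [7] states a bound on this probability for data from a hidden Markov model. It expresses the idea that the feedback in ACI makes the errors at least as concentrated as independent coin flips, apart from a term due to the environment. We find that the stated bound can fail by an exponential factor. Our main result, Theorem 4.2, replaces it under the same assumptions. It enlarges the linear term, as it must. It also reduces the variance term to its exact worst-case value, in which $T$ is replaced by an effective window length that can be much smaller.

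### 1.1 Adaptive conformal inference

As in conformal inference [19], let $S_t(x,y)\in\mathbb R$ be a conformity score and let $\hat Q_t$ be an estimate of its quantile function. We take $\hat Q_t$ to be non-decreasing, equal to $-\infty$ on $(-\infty,0)$ and equal to $+\infty$ on $(1,\infty)$. Write $S_t=S_t(X_t,Y_t)$. ACI reports the set $\{y:S_t(X_t,y)\le\hat Q_t(1-\alpha_t)\}$ and, for a step size $\gamma>0$, computes
$$
\mathrm{err}_t=\mathbf 1\{S_t>\hat Q_t(1-\alpha_t)\},\qquad \alpha_{t+1}=\alpha_t+\gamma(\alpha-\mathrm{err}_t).
$$
The update never leaves $[-\gamma,1+\gamma]$, and we always start it in this interval. The excess number of errors is
$$
\mathcal E_T:=\sum_{t=1}^T(\mathrm{err}_t-\alpha)=\frac{\alpha_1-\alpha_{T+1}}{\gamma}. \tag{1}
$$
For $\gamma\le1$ this gives $|\mathcal E_T|/T=O(1/(\gamma T))$ on every data sequence [7, Lemma 4.1 and Proposition 4.1].

## 2 Local coverage in a hidden Markov model

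### 2.1 Setting

We use the model of [7, Section 4.2]. The environment $\{A_t\}$ is a Markov chain on a standard Borel space $\mathcal A$. Given the environment, the data points are independent and the law of $(X_t,Y_t)$ depends only on $A_t$. The score function and $\hat Q_t=\hat Q$ do not change with time. The Markov chain $(\alpha_t,A_t)$ is started from a stationary distribution, which we do not require to be unique.

Let $\pi$ be the law of $A_t$ and $P$ its transition operator. We assume an absolute spectral gap $1-\eta>0$, where $\eta$ is the norm of $P$ on the mean-zero functions in $L^2(\pi)$. Define
$$
M(p|a)=\mathbb P(S_t>\hat Q(1-p)\mid A_t=a),
$$
$$
B=\sup_a\big|\mathbb E[\mathrm{err}_t|A_t=a]-\alpha\big|,\qquad \sigma_B^2=\mathbb E\big[(\mathbb E[\mathrm{err}_t|A_t]-\alpha)^2\big].
$$
Stationarity gives $\mathbb E[\mathrm{err}_t]=\alpha$. Theorem 4.1 of [7] asserts that
$$
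\mathbb P\big(|\mathcal E_T|\ge T\epsilon\big)\le 2\exp\Big(-\frac{T\epsilon^2}{8}\Big)+2\exp\Big(-\frac{T(1-\eta)\epsilon^2}{8(1+\eta)\sigma_B^2+20B\epsilon}\Big). \tag{2}
$$

### 2.2 Example: failure of the existing bound

The proof of (2) conditions on $\alpha_1,A_1,\dots,A_t$ and applies Hoeffding's lemma to $\mathrm{err}_t-\mathbb E[\mathrm{err}_t|A_t]$; see [7, Lemma A.2]. Under this conditioning the variable need not have mean zero. The following example shows that the conclusion is affected. In one state $\alpha_t$ wanders freely, and in the other it is pulled back quickly, which produces a long one-sided run of errors.

**Proposition 2.1.** *Let $\alpha=1/2$, $\kappa\in(0,1]$, $\eta\in(0,1)$ and $T\in\mathbb N$. There are a step size and a two-state model with spectral gap $1-\eta$ such that $B=\sigma_B=0$, the two score distribution functions differ by at most $\kappa/2$, and for all $\epsilon>0$,*
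$$
\mathbb P\big(|\mathcal E_T|\ge T\epsilon\big)\ge\frac{(1-\eta)\eta^{T-1}}{32T^2}\,\mathbb P\Big(\mathrm{Bin}\big(T,\tfrac{1+\kappa}2\big)\ge T\big(\tfrac12+\epsilon\big)\Big).
$$

**Proof:** Let $n=4T^2$, $\gamma=1/(T+2n)$ and $\hat Q(x)=x$ on $[0,1]$. At each step $A_t$ keeps its value with probability $1-(1-\eta)=\eta$ and is otherwise redrawn from $\mathrm{Bernoulli}(1/(2n))$. In state 0 the score is uniform on $\{-1,2\}$. In state 1 it is uniform on $[1/2-\gamma/4,1/2+\gamma/4]$ with probability $\kappa$, and is otherwise drawn as in state 0.

Write $\alpha_t=1/2+\gamma Z_t/2$ and take $Z_t$ to be an integer with $|Z_t|\le T+2n+1$. Then $Z_t$ moves by $\pm1$, and it moves inward from the two extreme points. Elsewhere its steps are fair in state 0, while in state 1 it steps down with probability $(1+\kappa\,\mathrm{sign}(Z_t))/2$. The finite chain $(Z_t,A_t)$ is irreducible, so its stationary law is unique. By the symmetry $(Z,\mathrm{err})\mapsto(-Z,1-\mathrm{err})$ we have $\mathbb E[\mathrm{err}_t|A_t]=1/2$.

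Extend the stationary process to negative times. Let $F$ be the event that $A_{1-n}=\dots=A_0=0$ and $A_1=\dots=A_T=1$. Then
$$
\mathbb P(F)\ge\frac12\cdot\frac{1-\eta}{2n}\cdot\eta^{T-1}.
$$
Condition on $F$ and on $Z_{1-n}$. If $|Z_{1-n}|\ge T+n$, then $|Z_1|\ge T$. Otherwise the next $n$ steps form a simple random walk. Its point probabilities are at most $n^{-1/2}$, and at most $T$ points of $(-T,T)$ have the right parity. In either case $|Z_1|\ge T$ with probability at least $1/2$.

When this happens, $Z_1,\dots,Z_T$ are non-zero and have a common sign. Each of the next $T$ steps is then inward with conditional probability at least $(1+\kappa)/2$, and all inward steps have the same value of $\mathrm{err}_t$. $\square$

Take $\kappa=1$, $\epsilon=1/2$ and $\eta=1-1/T$. The probability is at least a constant times $T^{-3}$, whereas the right-hand side of (2) is $2e^{-T/32}$. For $T=1000$ the former exceeds $10^{-11}$ and the latter is below $10^{-13}$. No change of numerical constants repairs (2).

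The degeneracy of the example is not essential. Adding a small Gaussian noise to the scores perturbs a finite irreducible chain continuously, so $B$ stays arbitrarily small and the violation persists. The perturbed model belongs to the class of examples in [7, Section A.5]. Proposition 4.1 and Theorem 4.2 of [7] do not rely on (2) and are unaffected.

## 3 Related Work

Much of the later work on ACI changes the algorithm in order to control regret [3, 8], long-run coverage with decaying steps [2], or training-conditional coverage [9, 13]. Zaffran et al. [22] study the length of stationary ACI intervals. El Halabi and Brandt [5] extend the mean-squared bound of [7] in the hidden Markov model to delayed feedback. We know of no earlier correction or sharpening of (2).

The closest results concern stochastic approximation with a constant step. For quantile estimation from i.i.d. data with a smooth density that is positive at the quantile, Wei et al. [21] prove that the stationary iterate is asymptotically normal on the scale $\sqrt\gamma$. For small $\gamma$ they also prove an exponential tail bound with a prefactor polynomial in $1/\gamma$. Zhang et al. [23] give related moment bounds. Through (1), such results already yield the order $1/(\sqrt\gamma\,T)$ for i.i.d. data. For finite-state Markov noise, Wang et al. [20] give Gaussian approximations under contraction assumptions, and Agrawal et al. [1] give concentration bounds.

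Our results differ from these in two ways. First, we bound the *difference* of two iterates. This is necessary when $T\ll1/\gamma$, since the difference is then much smaller than the fluctuation of either iterate. Second, we obtain the sharp Gaussian exponent with a prefactor independent of the model, and we need no density, contraction, finite state space or small step size.

Our proofs borrow several ideas. The use of monotonicity to produce negative dependence comes from [7]. The induction in Theorem 4.1 resembles Shao's comparison theorem [18], and for reversible processes related bounds on increments follow from the decomposition of Lyons and Zheng [15]. The operator argument in Lemma A.1(ii) follows [6, 11, 12], and the last-exit argument in Lemma A.2 is standard in queueing theory [14]. Lemma A.3 uses a version of Moreau's catching-up scheme [16] and an energy inequality of the kind that underlies Popov's stability criterion [17].

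## 4 Coverage guarantees

Throughout, $C$ denotes an absolute constant and $C_\xi$ a constant that depends only on $\xi$. Their values may change from line to line.

### 4.1 Results without distribution shift

When there is no shift, the comparison with coin flips holds exactly.

**Theorem 4.1.** *Suppose that $\hat Q$ is fixed, the scores are i.i.d. and independent of $\alpha_1$, and $\{\alpha_t\}$ is stationary. Then for every $\gamma>0$, every $T$ and every convex $\varphi:\mathbb R\to\mathbb R$,*
$$
\mathbb E\,\varphi\Big(\sum_{t=1}^T\mathrm{err}_t\Big)\le\mathbb E\,\varphi\big(\mathrm{Bin}(T,\alpha)\big).
$$

**Proof:** Run ACI on the same scores from two starting levels $p\le p'$. The second run has always made at least as many errors as the first. Indeed, whenever the two counts are equal the levels are ordered, so an error in the first run forces one in the second.

Let $n=\sum_{t=2}^{T+1}\mathrm{err}_t$. By the previous paragraph and independence,
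$$
\mathbb E[\varphi(n+1)-\varphi(n)\mid\alpha_1,S_1]=g(\alpha_2)
$$
for a bounded non-decreasing function $g$. Let $G$ be an antiderivative of $g$. Convexity of $G$ and stationarity give
$$
\gamma\,\mathbb E[(\mathrm{err}_1-\alpha)g(\alpha_2)]=\mathbb E[(\alpha_1-\alpha_2)g(\alpha_2)]\le\mathbb E[G(\alpha_1)-G(\alpha_2)]=0.
$$
Therefore
$$
\mathbb E\varphi(\mathrm{err}_1+n)=\mathbb E\varphi(n)+\mathbb E[\mathrm{err}_1\,g(\alpha_2)]\le\mathbb E\big[(1-\alpha)\varphi(n)+\alpha\varphi(n+1)\big].
$$
The last integrand is convex in $n$, and $n$ has the law of $\sum_{t=1}^T\mathrm{err}_t$. The result follows by induction on $T$. $\square$

In particular, the errors satisfy every Chernoff bound for the binomial. For $\alpha=0.1$ and small $\epsilon$ the exponent is about $T\epsilon^2/0.18$, compared with $T\epsilon^2/8$ in (2).

### 4.2 Performance under Markovian shifts

#### 4.2.1 A Bernstein inequality for the errors

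We return to the setting of Section 2.1. Let $\bar M(p)=\mathbb E[M(p|A_t)]$ be the marginal miscoverage curve and let $\alpha^*=\inf\{p:\bar M(p)\ge\alpha\}$. Let $c\ge0$ be any number such that
$$
|\bar M(p)-\alpha|\ge c\,|p-\alpha^*|\qquad\text{for all }p\in[-\gamma,1+\gamma]. \tag{3}
$$
The choice $c=0$ is always allowed, so (3) is not an additional assumption. Define the *effective window length*
$$
N=\int_0^Te^{-c\gamma t}\,dt\le\min\Big\{T,\frac1{c\gamma}\Big\}.
$$
Finally, let $K=\sup_{a,s}|\mathbb P(S_t\le s\mid A_t=a)-\mathbb P(S_t\le s)|\le1$, and put
$$
v=\alpha(1-\alpha)+\frac{2\eta}{1-\eta}\sigma_B^2,\qquad b=1+\frac{\eta K}{1-\eta}.
$$

The idea behind the next result is that, by (1), many errors in a window correspond to a large fall in $\alpha_t$. A fall away from $\alpha^*$ works against the feedback and so requires unusual data inside the window. A fall towards $\alpha^*$ may be easy, but then the earlier climb required unusual data. We charge both kinds of movement to the errors made by *fixed* thresholds, which the spectral gap controls.

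**Theorem 4.2.** *For every $\xi>0$ there is a constant $C_\xi$ such that, in the setting of Section 2.1, for all $\gamma>0$, $T\in\mathbb N$ and $\epsilon>0$,*
$$
\mathbb P\left(\Big|\frac1T\sum_{t=1}^T\mathrm{err}_t-\alpha\Big|\ge\epsilon\right)\le C_\xi\exp\left(-\frac{T^2\epsilon^2}{(2+\xi)\,vN+C_\xi\,bT\epsilon}\right). \tag{4}
$$
*The same inequality holds with $\sigma_B^2$ replaced by $\sigma_*^2$, the corresponding quantity for the fixed threshold that has marginal miscoverage exactly $\alpha$ when ties are broken at random.*

The proof is given in Sections A.1–A.4. To compare (4) with (2), first take $c=0$, so that $N=T$. The two terms of (2) correspond to variances $4$ and $4\frac{1+\eta}{1-\eta}\sigma_B^2$ per step. In (4) the Bernoulli part is $\alpha(1-\alpha)$ and the environment adds $\frac{2\eta}{1-\eta}\sigma_B^2$.

When $c>0$ the rate improves as well. For a fixed environment and confidence level, and $\gamma\le1$, (4) gives
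$$
\frac{|\mathcal E_T|}T=O\Big(\min\Big\{\frac1{\sqrt T},\frac1{\sqrt\gamma\,T}\Big\}\Big).
$$
For instance, $\gamma=T^{-1/2}$ gives $T^{-3/4}$, where (1) and (2) both give $T^{-1/2}$. Note that (3) concerns only the averaged curve. The individual curves $M(\cdot|a)$ may be flat or discontinuous.

#### 4.2.2 Optimality of the bound

The quantity $vN$ is the exact limiting variance in a family of examples.

**Proposition 4.1.** *Fix a rational $\alpha\in(0,1)$, $\eta\in[0,1)$ and $\sigma^2\in[0,\alpha(1-\alpha))$. There is a two-state model with spectral gap $1-\eta$ and the following property. Let $c$ be the largest constant in (3), and let $\gamma\to0$ and $T\to\infty$ at any relative rate. Then $c$ has a positive limit, $\sigma_B^2\to\sigma^2$, and*
$$
\mathcal E_T/\sqrt{vN}\Rightarrow\mathcal N(0,1).
$$

The proof is in Section A.5. In this limit $b$ is fixed and $N\to\infty$. If (4) held with some $a<2$ in place of $2+\xi$, the standard normal tail would be $O(e^{-x^2/a})$, which is false. The constant 2 is therefore optimal at every limiting value of $\gamma T$ in $[0,\infty]$.

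The linear term is also needed, even when $B=0$. In Proposition 2.1 we have $v=1/4$ and $K\le\kappa/2$. Suppose (4) held for these models with $c=0$, $\xi\le1$, and a number $b'=b'(\kappa,\eta)$ in place of $b$. Taking $\epsilon=\kappa/4$ and $T\to\infty$ gives
$$
\frac{\epsilon^2}{1+C_\xi b'\epsilon}\le\log\frac1\eta.
$$
As $\eta\to1$, this forces $b'$ to be at least of order $\kappa/(1-\eta)$.

### 4.3 Slow shifts and refitted scores

If the environment mixes so slowly that $b\ge1/\gamma$, then (4) says no more than (1). This regime is treated in [7, Section A.9] by combining (2) with upper and lower bounds on the slopes of the curves $M(\cdot|a)$. Under such bounds a direct contraction argument gives a stronger conclusion. Its first part needs neither stationarity nor a Markov model, and it allows the score and quantile functions to be refit at every step.

**Theorem 4.3.** *Let $\{\mathcal F_t\}$ be a filtration such that $\alpha_1$ is $\mathcal F_0$-measurable and $\{\mathrm{err}_t\}$ is adapted. Let $0<c_0\le L\le1/\gamma$. Suppose there are predictable $\alpha_t^*\in[0,1]$ and $k_t\in[c_0,L]$ such that*
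$$
\mathbb E[\mathrm{err}_t|\mathcal F_{t-1}]=\alpha+k_t(\alpha_t-\alpha_t^*).
$$
*Define the moving average $\tilde\alpha_1=\alpha_1$, $\tilde\alpha_{t+1}=(1-\gamma k_t)\tilde\alpha_t+\gamma k_t\alpha_t^*$. Then for all $s\ge0$, $T\ge1$ and $q\ge2$,*
$$
\Big\|\sum_{t=s+1}^{s+T}(\mathrm{err}_t-\alpha)-\frac{\tilde\alpha_{s+1}-\tilde\alpha_{s+T+1}}\gamma\Big\|_{L^q}\le C\sqrt{\frac{q\min\{LT,1/\gamma\}}{c_0}}. \tag{5}
$$
*Suppose in addition that we are in the setting of Section 2.1, that $\alpha_t^*=\alpha^*_{A_t}$ is a function of the state, and that $\mathbb E[|\alpha^*_{A_t}-\alpha^*_{A_{t-1}}|\mid A_t]\le\epsilon_1$. Then for $z\ge2$, with probability at least $1-e^{-z}$,*
$$
|\mathcal E_T|\le C\sqrt{\frac{z\min\{LT,1/\gamma\}}{c_0}}+\frac{CL\epsilon_1z}{c_0\gamma(1-\eta)}. \tag{6}
$$

The proof is in Section A.6. For $\gamma\propto\sqrt{\epsilon_1}$, the rate for $|\mathcal E_T|/T$ deduced from (2) in [7] is
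$$
\max\Big\{\frac1{\sqrt T},\ \frac{\sqrt{\epsilon_1}}{\sqrt{T(1-\eta)}},\ \frac{\sqrt{\epsilon_1}}{T(1-\eta)}\Big\}.
$$
When $\gamma\le1/L$, inequality (6) shows that this conclusion is correct, that the middle term can be deleted, and that the first term can be reduced once $T\gg1/\gamma$.

## 5 Discussion

Several questions remain. The constants $C_\xi$ produced by our proof are large, so Theorem 4.2 identifies the correct exponent but, unlike Theorem 4.1, is not a practical numerical bound for short windows. An exact convex comparison for dependent data would remedy this. Theorems 4.1 and 4.2 also assume a stationary start, as (2) does. Finally, Theorems 4.2 and 4.3 treat fast mixing and slow drift separately. It would be useful to have one sharp inequality for environments that combine the two.

## A Appendix

In Sections A.1–A.5 we work in the setting of Section 2.1, with the stationary process extended to $t\in\mathbb Z$. Means, inner products and unmarked norms of functions on $\mathcal A$ refer to $L^2(\pi)$.

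### A.1 Errors at a fixed threshold

We first remove ties. Let $V_t$ be i.i.d. uniform on $[0,1]$ and independent of everything else. Let $U_t$ be the value at $s=S_t$ of $\mathbb P(S_1>s)+V_t\,\mathbb P(S_1=s)$. Each $U_t$ is uniform, and the $U_t$ are independent given the environment. Put $I_t(u)=\mathbf 1\{U_t\le u\}$.

If $\mathrm{err}_t=1$ then $U_t\le\bar M(\alpha_t)$, and if $\mathrm{err}_t=0$ then $U_t\ge\bar M(\alpha_t)$. Hence, for each fixed $u$, almost surely
$$
\bar M(\alpha_t)\ge u\implies\mathrm{err}_t\ge I_t(u),\qquad \bar M(\alpha_t)\le u\implies\mathrm{err}_t\le I_t(u). \tag{7}
$$
Define
$$
g_u(a)=\mathbb E[I_t(u)|A_t=a]-u,\qquad v(u)=u(1-u)+\frac{2\eta}{1-\eta}\|g_u\|^2,\qquad v_*=v(\alpha).
$$
Thus $\sigma_*=\|g_\alpha\|$. For $0<u<1$, the event $\{U_t\le u\}$ agrees almost surely with $\{S_t>s\}\cup\{S_t=s,V_t\le w\}$ for some constants $s$ and $w$. It follows that $\|g_u\|_\infty\le K$.

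**Lemma A.1.** *Let $z>0$.*

*(i) For $u,u'\in[0,1]$ we have $|v(u)-v(u')|\le4b|u-u'|$. In particular, $v_*\le4b\min\{\alpha,1-\alpha\}$.*

*(ii) For finitely many deterministic $u_t\in[0,1]$ and $w_t\in[-1,1]$, with probability at least $1-e^{-z}$,*
$$
\sum_tw_t(I_t(u_t)-u_t)\le\Big(2z\sum_tw_t^2v(u_t)\Big)^{1/2}+bz.
$$

*(iii) If $|w|\le1/(4b)$, then with probability at least $1-2e^{-z}$,*
$$
w\sum_{t=1}^n(I_t(u)-u)\le z+32\,v(u)w^2n\qquad\text{for all }n\ge1.
$$
*The same holds for sums running backward in time from a fixed index.*

**Proof:** (i) For $u>u'$, the function $g_u-g_{u'}+u-u'$ is non-negative and has mean $u-u'$. Its inner product with $g_u+g_{u'}$ equals $\|g_u\|^2-\|g_{u'}\|^2$, so this difference is at most $2K(u-u')$ in absolute value. This gives the Lipschitz bound. The second claim follows from $v(0)=v(1)=0$.

(ii) For $|w|<1/b$, write
$$
\mathbb E[e^{w(I_t(u)-u)}|A_t]=e^{\psi}(1+f(A_t)),\qquad f=\chi g_u,\qquad \chi=\frac{e^w-1}{1+u(e^w-1)},
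$$
where $\psi=\log\mathbb Ee^{w(I_t(u)-u)}$. Then $1+f>0$, $f$ has mean zero, and
$$
\psi\le\frac{u(1-u)w^2}{2(1-|w|)},\qquad|\chi|\le e^{|w|}-1\le\frac{|w|}{1-|w|/2}. \tag{8}
$$
Let $\Pi$ be the projection onto the constants and let $\Gamma=\Pi+\sqrt\eta\,(\mathrm{Id}-\Pi)$. We have $P=\Gamma R\Gamma$ for the contraction $R=\Pi+\eta^{-1}(P-\Pi)$, with $R=\Pi$ if $\eta=0$. Let $f_1,\dots,f_n$ be functions of the above form, and let $F_t$ denote multiplication by $1+f_t$. Since $\Gamma1=1$,
$$
\mathbb E\prod_t(1+f_t(A_t))=\langle1,F_1PF_2\cdots PF_n1\rangle\le\prod_t\|\Gamma F_t\Gamma\|.
$$
Each operator $\Gamma F\Gamma$ is positive semidefinite. At a unit vector whose centered part has norm $s$, its quadratic form is at most
$$
1-s^2+2\sqrt\eta\,\|f\|s+\eta(1+\|f\|_\infty)s^2\le1+\frac{\eta\|f\|^2}{1-\eta-\eta\|f\|_\infty}\le1+\frac{\eta\|g_u\|^2}{1-\eta}\cdot\frac{w^2}{1-b|w|}.
$$
Here we used (8) and $\eta\|f\|_\infty\le(1-\eta)(b-1)|\chi|<1-\eta$. Consequently, for $0<\lambda<1/b$,
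$$
\log\mathbb E\exp\Big(\lambda\sum_tw_t(I_t(u_t)-u_t)\Big)\le\frac{\lambda^2\sum_tw_t^2v(u_t)}{2(1-b\lambda)}.
$$
The claim is the usual tail bound for a sub-gamma variable [4, Section 2.4].

(iii) Keep the notation above and set
$$
\phi=\|f\|,\qquad\beta=\frac{23\phi^2}{1-\eta},\qquad\Lambda=32v(u)w^2,\qquad\rho=e^{\psi-\Lambda}.
$$
By (8), $|\chi|\le8|w|/7$. Hence $\phi\le1/7$ and $\eta':=\eta(1+\|f\|_\infty)\le(1+\eta)/2$. Since $\|g_u\|^2\le u(1-u)$, we have $\|g_u\|^2/(1-\eta)\le v(u)$. Together with (8) this gives $\rho\le e^{-\beta}$.

Define $h_0=1$ and $h_{n+1}=\max\{1,\rho P((1+f)h_n)\}$. For each $n$, the process
$$
h_{n-j}(A_j)\exp\Big(w\sum_{t=1}^j(I_t(u)-u)-j\Lambda\Big),\qquad0\le j\le n,
$$
is a non-negative supermartingale, and its first factor is at least one. By the maximal inequality for supermartingales, it suffices to show that every $h_n$ has mean at most 2. We prove by induction that $\|h_n-1\|\le1$.

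Suppose $h\ge1$ has mean $m$ and standard deviation $s$, with $(m-1)^2+s^2\le1$. Then $h'=P((1+f)h)$ has mean $m'$ with $|m'-m|\le\phi s$. Its standard deviation is at most $\eta\|(1+f)(h-m)+mf\|\le\eta's+2\phi$. Therefore
$$
\|h'-1\|^2\le1-\frac{1-\eta}2s^2+6\phi s+5\phi^2\le1+\beta.
$$
Since $m'\ge1/2$, we get $\|h'\|^2\le2m'+\beta\le2m'/\rho$, which is equivalent to $\|\rho h'-1\|\le1$. Taking the maximum with 1 does not increase this distance, and the induction is complete.

The reversed environment is a Markov chain with operator $P^*$ and the same gap. This gives the backward statement. $\square$

### A.2 Bounds of the correct order

Fix $z\ge1$ and define
$$
\bar\delta=\frac{v_*}{8b},\qquad r(n)=\sqrt{v_*nz}+bz.
$$
By Lemma A.1(i), every $u$ with $|u-\alpha|\le\bar\delta$ lies in $(0,1)$ and has $v(u)\le2v_*$. For such a $u$ and $0<\delta\le\bar\delta$, apply Lemma A.1(iii) with $w=\pm\delta/(64v_*)$. With probability at least $1-4e^{-z}$,
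$$
\Big|\sum_{t=1}^n(I_t(u)-u)\Big|\le n\delta+\frac{64v_*z}\delta\qquad\text{for all }n, \tag{9}
$$
and likewise backward in time. For any real $n>0$, the choice $\delta=\min\{\sqrt{v_*z/n},\bar\delta\}$ gives
$$
n\delta+v_*z/\delta\le Cr(n). \tag{10}
$$

Rescale the level as $x_t=(\alpha_t-\alpha^*)/\gamma$. Then $x_{t+1}=x_t+\alpha-\mathrm{err}_t$ and $\mathcal E_T=x_1-x_{T+1}$. For $|\delta|\le\bar\delta$ put
$$
y(\delta)=\gamma^{-1}\big(\inf\{p:\bar M(p)\ge\alpha+\delta\}-\alpha^*\big).
$$
By (7), $\mathrm{err}_t\ge I_t(\alpha+\delta)$ when $x_t>y(\delta)$, and $\mathrm{err}_t\le I_t(\alpha+\delta)$ when $x_t<y(\delta)$. Applying (3) at points strictly between $y(0)=0$ and $y(\delta)$ gives
$$
c\gamma|y(\delta)|\le|\delta|. \tag{11}
$$

**Lemma A.2.** *Let $0<\delta\le\bar\delta$ and $n\in\mathbb N$. Each of the following holds with probability at least $1-Ce^{-z}$.*

*(i) $y(-\delta)-Cv_*z/\delta\le x_1\le y(\delta)+Cv_*z/\delta$.*

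*(ii) $\max_{1\le j\le n+1}|x_j-x_1|\le Cr(n)$.*

*(iii) $|\mathcal E_T|\le Cr(N)$ and, if $c>0$, $|x_1|\le Cr(1/(c\gamma))$.*

**Proof:** In (i) and (ii) we prove one direction, the other being symmetric. Write $u=\alpha+\delta$ and $y=y(\delta)$, and note that $v_*z/\delta\ge1$.

(i) Let $s\le1$ be the last time with $x_s\le y$. It exists almost surely. Otherwise $x_1-x_{1-k}\le\sum_{t=1-k}^0(\alpha-I_t(u))$ for all $k$, and the right side tends to $-\infty$ by Lemma A.1(ii) while the left side is bounded. If $s=1$ there is nothing to prove. If $s<1$, the backward version of (9) gives
$$
x_1\le y+1+\sum_{t=s+1}^0(\alpha-I_t(u))\le y+1+\frac{64v_*z}\delta.
$$

(ii) Given $j$, let $s\in[1,j]$ be the last time with $x_s\ge\min\{x_1,y\}$. For $s<t\le j$ we have $x_t<y$. So, on the event (9),
$$
x_j\ge\min\{x_1,y\}-1-\sum_{t=s+1}^{j-1}(I_t(u)-\alpha)\ge\min\{x_1,y\}-C(n\delta+v_*z/\delta).
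$$
By (i), $\min\{x_1,y\}\ge x_1-Cv_*z/\delta$. Now choose $\delta$ as in (10).

(iii) If $c>0$, then (i) and (11) give $|x_1|\le\delta/(c\gamma)+Cv_*z/\delta$, and we apply (10) with $n=1/(c\gamma)$. The same bound holds for $x_{T+1}$. The bound on $\mathcal E_T$ follows from this, from (ii) with $n=T$, and from $\min\{T,1/(c\gamma)\}\le2N$. $\square$

### A.3 The sharp constant

**Lemma A.3.** *For $0<\xi\le1/4$ and $z\ge1$, with probability at least $1-C_\xi e^{-z}$,*
$$
|\mathcal E_T|\le(1+C\xi)\sqrt{2v_*Nz}+C_\xi bz.
$$

**Proof:** We divide time into blocks and follow $x_t$ by a path that obeys the mean dynamics except when it must be pushed. The pushes are bounded by fixed-threshold errors, and they in turn bound the displacement.

*Step 1: scales.* Let $\Delta=\sqrt{v_*Nz}$. We will choose a large absolute constant $C_1$, and then a small $\epsilon_0>0$ depending only on $\xi$. If $bz>\epsilon_0\Delta$, the result follows from Lemma A.2(iii). So assume $bz\le\epsilon_0\Delta$. Since $v_*\le2b$, this gives $N\ge1/(2\epsilon_0^2)$. Define
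$$
\ell=\lceil\xi^2N\rceil,\qquad\Delta_\ell=\sqrt{v_*\ell z},\qquad\omega=C_1\Delta_\ell,\qquad n=\lceil C_1\xi^{-4}\rceil,\qquad\delta=\frac{\xi\Delta}N.
$$
Define also a grid of levels
$$
\mathcal U=\{\alpha+ih:\ i\in\mathbb Z,\ |i|\le J\},\qquad h=\frac{\xi\Delta_\ell}{\ell\sqrt{2n}},\qquad J=\Big\lceil\frac{3\omega}{\ell h}\Big\rceil.
$$
Both $n$ and $J$ depend only on $\xi$. We have $b\delta/v_*=\xi bz/\Delta$ and $bJh/v_*\le4C_1bz/\Delta_\ell$. Hence, for $\epsilon_0$ small enough,
$$
\ell\le2\xi^2N,\qquad\xi\Delta\le\Delta_\ell\le2\xi\Delta,\qquad bz\le\xi\Delta_\ell,\qquad\omega\ge2,\qquad\delta\le\bar\delta,\qquad Jh\le\xi\bar\delta.
$$
In particular $v(u)\le(1+\xi)v_*$ on $\mathcal U$. We also record that
$$
\xi^2\Delta_\ell\le\ell\delta\le\xi\Delta_\ell,\qquad\ell\delta\Delta=\xi\Delta_\ell^2. \tag{12}
$$
Let $t_k=1+k\ell$ and $m=\lfloor T/\ell\rfloor$. Let $\mathcal K$ be the set of integers in $(-n,0]\cup(m-n,m]$. Put
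$$
W_k(u)=\sum_{t=t_{k-1}}^{t_k-1}(I_t(u)-u),\qquad G=[y(-\delta),y(\delta)].
$$

*Step 2: a good event.* With probability at least $1-C_\xi e^{-z}$, all of the following hold.

(a) $|\mathcal E_T|\le C\Delta$, and $x_t$ oscillates by at most $\omega/2$ on $[t_{k-1},t_k]$ for each $k\in\mathcal K\cup\{m+1\}$.

(b) $\sum_{k\in\mathcal K}\max_{u\in\mathcal U}W_k(u)^2\le2(1+C\xi)\Delta_\ell^2$. In particular, each $|W_k(u)|\le\omega$.

(c) For $j\in\{0,m\}$, the process $x_t$ comes within distance one of $G$ during $[t_{j-n},t_j]$.

Statement (a) follows from Lemma A.2, since $r(\ell)\le2\Delta_\ell$ and $C_1$ is large.

For (b), fix levels $u_k\in\mathcal U$ and a unit vector $w\in\mathbb R^{\mathcal K}$. By Lemma A.1(ii), with probability at least $1-e^{-z}$,
$$
\sum_kw_kW_k(u_k)\le\big(\sqrt{2(1+\xi)}+\xi\big)\Delta_\ell.
$$
Take a union bound over the levels and over a $\xi$-net of the unit sphere. There are at most $(2J+1)^{2n}(3/\xi)^{2n}$ choices. The norm of a vector is at most $(1-\xi)^{-1}$ times its largest inner product with a net point. This proves (b), with a constant that does not depend on $C_1$.

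If (c) fails, then $x_t$ stays on one side of $G$ throughout the interval, say above it. By (7), (9) and (10), outside an event of probability $Ce^{-z}$,
$$
x_{t_j}-x_{t_{j-n}}\le-n\ell\delta+Cr(n\ell).
$$
By Lemma A.2(ii) we may also assume $|x_{t_j}-x_{t_{j-n}}|\le Cr(n\ell)$. Since $r(n\ell)\le2\sqrt n\,\Delta_\ell$, (12) then gives $n\xi^2\le C\sqrt n$. This is false when $C_1$ is large.

We now fix $C_1$ and argue deterministically on the good event.

*Step 3: a comparison path.* If $m\le n$, we carry out the following construction for $(j,j')=(0,m)$. If $m>n$, we carry it out twice, for $(j,j')=(0,0)$ and $(m,m)$; the two index ranges are then disjoint.

Let $t'\le t_j$ be the last time at which $x_t$ is within distance one of $G$. Define $s\in[j-n,j]$ by $t_s\le t'<t_{s+1}$, and let $Z_s$ be the projection of $x_{t_j}$ onto $G$. Then $|Z_s-x_{t'}|\le1$. This is clear if $t'=t_j$. Otherwise $x_t$ stays on one side of $G$ during $(t',t_j]$, say above it, and then $Z_s=y(\delta)<x_{t'}\le y(\delta)+1$. By (a), it follows that $|Z_s-x_{t_s}|\le\omega$.

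Let
$$
\Phi(x)=\int_0^x\big(\bar M(\alpha^*+\gamma y)-\alpha\big)\,dy.
$$
This function is convex and is minimized at 0. For $s<k\le j'$ define
$$
Z_k=\operatorname*{argmin}_{|Z-x_{t_k}|\le\omega}\Big\{\tfrac12(Z-Z_{k-1})^2+\ell\,\Phi(Z)\Big\}.
$$
The unconstrained minimizer lies between $0$ and $Z_{k-1}$, and $Z_k$ lies between that point and $x_{t_k}$. So every $Z_k$ belongs to $\mathcal R=\{x:\alpha^*+\gamma x\in[-\gamma,1+\gamma]\}$. By optimality there is a subgradient $d_k\in\partial\Phi(Z_k)$ such that
$$
p_k:=Z_k-Z_{k-1}+\ell d_k
$$
is positive only if $Z_k=x_{t_k}-\omega$, and negative only if $Z_k=x_{t_k}+\omega$. We claim that
$$
|p_k|\le\max_{u\in\mathcal U}|W_k(u)|+\ell h. \tag{13}
$$

Suppose $p_k>0$; the case $p_k<0$ is symmetric. Then
$$
Z_k-Z_{k-1}\le x_{t_k}-x_{t_{k-1}}\le\omega,
$$
so $\ell d_k>-\omega$. Hence there is a largest $u\in\mathcal U$ with $u\le\alpha+d_k$. By (a), $x_t>Z_k$ on $[t_{k-1},t_k]$, and so $\bar M(\alpha_t)\ge\alpha+d_k\ge u$ there. By (7),
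$$
x_{t_k}-x_{t_{k-1}}\le-\ell(u-\alpha)-W_k(u).
$$
Together with (a) and (b), this shows $\ell(u-\alpha)<3\omega$. Thus $u$ is not the top point of the grid, and $d_k\le u-\alpha+h$. Combining these inequalities gives $p_k\le-W_k(u)+\ell h$, which proves (13).

By (b), (13) and the choice of $h$,
$$
\sum_kp_k^2\le2(1+C\xi)\Delta_\ell^2, \tag{14}
$$
where the sum includes both paths when $m>n$.

*Step 4: an energy inequality.* Let $\nu=c\gamma\ell$. Since $c\gamma N\le1$, we have $\nu\le2\xi^2$. For one path, with sums over $s<k\le j'$, set
$$
H=\sum_k\big[(Z_k-Z_{k-1})^2+\nu^2Z_k^2\big]+\nu(Z_{j'}^2-Z_s^2),\qquad\Psi(x)=\Phi(x)-\frac{c\gamma x^2}2.
$$
Condition (3) gives $\ell|d_k|\ge\nu|Z_k|$, and convexity gives $d_k(Z_k-Z_{k-1})\ge\Phi(Z_k)-\Phi(Z_{k-1})$. Expanding the squares, we obtain
$$
\sum_kp_k^2\ge H+2\ell\big(\Psi(Z_{j'})-\Psi(Z_s)\big).
$$
By (3), $\Psi$ is non-decreasing as one moves away from $0$ within $\mathcal R$. It is also $\delta$-Lipschitz on $G$, which contains $0$. Thus projecting $Z_{j'}$ onto $G$ does not increase $\Psi$. Since $Z_s$ is the projection of $x_{t_j}$, we get
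$$
\Psi(Z_{j'})-\Psi(Z_s)\ge-\delta|Z_{j'}-x_{t_j}|\ge-\delta(|\mathcal E_T|+2\omega)\ge-C\delta\Delta.
$$
By (12), $H\le\sum_kp_k^2+C\xi\Delta_\ell^2$.

Now put $q_k=(1+\nu)Z_k-Z_{k-1}$. Direct expansion gives
$$
\sum_kq_k^2=H+\nu\sum_k(Z_k-Z_{k-1})^2\le(1+\nu)H+\nu^2Z_s^2.
$$
By (11) and (12), $\nu|Z_s|\le\ell\delta\le\xi\Delta_\ell$. Using (14), and again summing over both paths when there are two, we conclude that
$$
\|q\|_2\le(1+C\xi)\sqrt2\,\Delta_\ell. \tag{15}
$$

*Step 5: the displacement.* Let $\varrho=1/(1+\nu)$, so that $Z_k=\varrho(Z_{k-1}+q_k)$.

If $m\le n$, then
$$
Z_m-Z_0=\sum_{k=1}^m\varrho^{m+1-k}q_k-(1-\varrho^m)\Big(\varrho^{-s}Z_s+\sum_{k=s+1}^0\varrho^{1-k}q_k\Big).
$$
Here $s\le0$ and $1-\varrho^m\le1-e^{-c\gamma T}=c\gamma N$. So by (11) the term involving $Z_s$ is at most $N\delta=\xi\Delta$ in absolute value. When $c>0$, the squares of the coefficients of the $q_k$ sum to at most
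$$
\frac{2(1-\varrho^m)}{2\nu+\nu^2}\le\frac N\ell.
$$
When $c=0$ they sum to $m\le N/\ell$. Hence $|Z_m-Z_0|\le\xi\Delta+\sqrt{N/\ell}\,\|q\|_2$.

If $m>n$, then $T>n\ell\ge N/\xi$. So $c>0$ and $e^{-c\gamma T}\le N/T\le\xi$, which gives $1/(c\gamma)\le N/(1-\xi)$. Solve the recursion along each path and use $\sum_{i\ge1}\varrho^{2i}\le1/(2\nu)$. By (11) and the Cauchy–Schwarz inequality,
$$
|Z_0|+|Z_m|\le\frac{2\delta}{c\gamma}+\frac{\|q\|_2}{\sqrt\nu}\le3\xi\Delta+\sqrt{\frac N{(1-\xi)\ell}}\,\|q\|_2.
$$

In both cases $|\mathcal E_T|\le|Z_m-Z_0|+3\omega$. Since $\omega\le C\xi\Delta$ and $\sqrt{N/\ell}\,\Delta_\ell=\Delta$, (15) gives $|\mathcal E_T|\le(1+C\xi)\sqrt2\,\Delta$. $\square$

### A.4 Passing from $\sigma_*^2$ to $\sigma_B^2$

If ACI has smaller state-wise bias than the fixed threshold, then the two must disagree often. The next lemma shows that this confines $x_t$ to a short interval.

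**Lemma A.4.** *If $v<v_*$ and $z\ge1$, then with probability at least $1-Ce^{-z}$,*
$$
(1-v/v_*)\,|\mathcal E_T|\le Cbz.
$$

**Proof:** Let $g(a)=\mathbb E[\mathrm{err}_t|A_t=a]-\alpha$ and $\rho=\mathbb P(\mathrm{err}_t\ne I_t(\alpha))$. Since $\|g-g_\alpha\|_{L^1(\pi)}\le\rho$,
$$
\sigma_*^2-\sigma_B^2\le2\langle g_\alpha,g_\alpha-g\rangle\le2K\rho.
$$
Hence $\delta:=(v_*-v)/(16b)$ satisfies $\delta\le\min\{\rho/4,\bar\delta\}$.

The identity $\mathbb Ex_{t+1}^2=\mathbb Ex_t^2$ gives $\mathbb E[x_t(\mathrm{err}_t-\alpha)]=\alpha(1-\alpha)/2$. Next, write $x_t=x_{t-n}-\sum_{k=1}^n(\mathrm{err}_{t-k}-\alpha)$. The term $\mathbb E[x_{t-n}g_\alpha(A_t)]=\mathbb E[x_{t-n}P^ng_\alpha(A_{t-n})]$ tends to zero as $n\to\infty$. Therefore
$$
-\mathbb E[x_t(I_t(\alpha)-\alpha)]=-\mathbb E[x_tg_\alpha(A_t)]=\sum_{k\ge1}\langle g,P^kg_\alpha\rangle\le\frac\eta{1-\eta}\sigma_B\sigma_*.
$$
Adding these two relations and using $\sigma_B\le\sigma_*$ yields
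$$
\mathbb E[x_t(\mathrm{err}_t-I_t(\alpha))]\le v_*/2. \tag{16}
$$

By (7), the integrand in (16) is non-negative. Both indicators have mean $\alpha$, so $\mathbb P(\mathrm{err}_t=1,I_t(\alpha)=0)=\rho/2$. The event $\{\mathrm{err}_t=1,I_t(\alpha+\delta)=0\}$ therefore has probability at least $\rho/2-\delta\ge\delta$. On this event the integrand equals $x_t$, and $x_t\ge y(\delta)$. Thus $y(\delta)\le v_*/(2\delta)$, and symmetrically $y(-\delta)\ge-v_*/(2\delta)$.

Lemma A.2(i), applied at times $1$ and $T+1$, now gives $|\mathcal E_T|\le Cv_*z/\delta$. This is the claim. $\square$

**Proof of Theorem 4.2:** Let $0<\xi\le1/4$ and $z\ge1$. With probability at least $1-C_\xi e^{-z}$,
$$
|\mathcal E_T|\le\sqrt{Vz}+C_\xi bz,\qquad V:=2(1+C\xi)^2\min\{v,v_*\}N. \tag{17}
$$
If $v\ge v_*$, this is Lemma A.3. Otherwise, multiply the bound in Lemma A.3 by $v/v_*$, add the bound in Lemma A.4, and use $v/\sqrt{v_*}\le\sqrt v$. After enlarging $C_\xi$, the statement also holds trivially for $0<z<1$.

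Put $\lambda=V/(V+2C_\xi bT\epsilon)<1$ and $z=T^2\epsilon^2/(V+2C_\xi bT\epsilon)$. The right-hand side of (17) equals
$$
T\epsilon\Big(\sqrt\lambda+\frac{1-\lambda}2\Big)<T\epsilon.
$$
Hence $\mathbb P(|\mathcal E_T|\ge T\epsilon)\le C_\xi e^{-z}$. Rescaling $\xi$ proves both statements of the theorem. $\square$

### A.5 The Gaussian limit

**Proof of Proposition 4.1:** Let $\lambda=\sigma/\sqrt{\alpha(1-\alpha)}<1$. At each step $A_t\in\{0,1\}$ keeps its value with probability $\eta$ and is otherwise redrawn from $\mathrm{Bernoulli}(\alpha)$. The score equals $3A_t-1$ with probability $\lambda$ and is otherwise uniform on $[0,1]$. With $\hat Q(x)=x$ on $[0,1]$, we have
$$
M(p|a)=\lambda a+(1-\lambda)p,\qquad p\in[0,1].
$$
A stationary version exists because, for rational $\alpha$, the levels can be confined to a finite lattice. In this model $\alpha^*=\alpha$ and $c\to1-\lambda$. The function $g(a):=g_\alpha(a)=\lambda(a-\alpha)$ satisfies $\|g\|=\sigma$ and $Pg=\eta g$.

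Lemma A.2(iii) with $z=\gamma^{-1/2}$ shows that $|\alpha_t-\alpha|=O(\gamma^{1/4})$ outside an event of probability $Ce^{-\gamma^{-1/2}}$. In particular $\sigma_B\to\sigma$ and $v\to v_*$.

Let $\mu=(1-\lambda)\gamma$ and $\zeta_t=\mathrm{err}_t-M(\alpha_t|A_t)$. Then
$$
x_{t+1}=(1-\mu)x_t-\big(g(A_t)+\zeta_t+R_t\big),
$$
where $R_t$ is bounded and vanishes when $\alpha_t\in[0,1]$. Solving this recursion gives $\mathcal E_T=\sum_{t\le T}a_t(g(A_t)+\zeta_t+R_t)$, with
$$
a_t=\begin{cases}(1-\mu)^{T-t},&1\le t\le T,\\ -\big(1-(1-\mu)^T\big)(1-\mu)^{-t},&t\le0.\end{cases}
$$
These weights satisfy $|a_t|\le1$ and $\sum|a_t|\le2/\mu$, and their total variation is at most 4. Moreover,
$$
\sum_ta_t^2=\frac{2(1-(1-\mu)^T)}{\mu(2-\mu)}\sim N\to\infty.
$$
The bound on $|\alpha_t-\alpha|$ implies $\mathbb E|\sum_ta_tR_t|\to0$.

Next write
$$
g(A_t)+\zeta_t=m_t+\frac{g(A_t)-g(A_{t+1})}{1-\eta},\qquad m_t:=\zeta_t+\frac{g(A_{t+1})-\eta g(A_t)}{1-\eta}.
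$$
By summation by parts, the differences $g(A_t)-g(A_{t+1})$ contribute $O(1)$ to $\mathcal E_T$. The $m_t$ are bounded martingale differences for $\mathcal F_t=\sigma(\alpha_s,A_s:s\le t+1)$. Since $\zeta_t$ and $A_{t+1}$ are independent given $\mathcal F_{t-1}$,
$$
\mathbb E[m_t^2|\mathcal F_{t-1}]=h(A_t)+O(|\alpha_t-\alpha|)
$$
for a fixed function $h$ with mean
$$
\alpha(1-\alpha)-\sigma^2+\frac{1+\eta}{1-\eta}\sigma^2=v_*.
$$
The covariances of $h(A_t)$ decay geometrically, so $\mathrm{Var}(\sum_ta_t^2h(A_t))=O(N)$. Hence $N^{-1}\sum_ta_t^2\,\mathbb E[m_t^2|\mathcal F_{t-1}]\to v_*$ in probability.

Truncate the sum far enough in the past that the omitted part has vanishing variance. The remaining increments $a_tm_t/\sqrt N$ tend to zero uniformly, so the martingale central limit theorem [10, Corollary 3.1] gives $N^{-1/2}\sum_ta_tm_t\Rightarrow\mathcal N(0,v_*)$. $\square$

### A.6 Bounds for slow shifts

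**Proof of Theorem 4.3:** Let $n_t=(\alpha_t-\tilde\alpha_t)/\gamma$ and $\zeta_t=\mathrm{err}_t-\mathbb E[\mathrm{err}_t|\mathcal F_{t-1}]$. Then
$$
n_1=0,\qquad n_{t+1}=(1-\gamma k_t)n_t-\zeta_t.
$$
By Hoeffding's lemma and $0\le1-\gamma k_t\le1-\gamma c_0$,
$$
\mathbb E[\cosh(\lambda n_{t+1})|\mathcal F_{t-1}]\le e^{\lambda^2/8}\cosh\big(\lambda(1-\gamma c_0)n_t\big).
$$
Iterating gives $\mathbb E\cosh(\lambda n_t)\le\exp(\lambda^2/(8\gamma c_0))$. Therefore $\|n_t\|_{L^q}\le C\sqrt{q/(\gamma c_0)}$.

The random variable in (5) equals
$$
n_{s+1}-n_{s+T+1}=\sum_{t=s+1}^{s+T}(\zeta_t+\gamma k_tn_t).
$$
If $\gamma LT\ge1$, we bound the two terms on the left. If $\gamma LT<1$, we use the right side. By the Azuma–Hoeffding inequality its norm is at most
$$
C\sqrt q\,\Big(\sqrt T+\frac{\gamma LT}{\sqrt{\gamma c_0}}\Big)\le C\sqrt{\frac{qLT}{c_0}}.
$$
This proves (5).

For (6), let $m=\mathbb E\alpha^*_{A_t}$, $f(a)=\alpha_a^*-m$ and $h=f-P^*f$. Then $h$ has mean zero, $|h|\le\epsilon_1$, and $f=\sum_{k\ge0}(P^*)^kh$. The $k$th term is bounded by $\epsilon_1$ and has $L^2$ norm at most $\eta^k\epsilon_1$. Consequently,
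$$
\|f\|_{L^q(\pi)}\le\epsilon_1\sum_{k\ge0}\eta^{2k/q}\le\frac{q\epsilon_1}{2(1-\eta)}.
$$
The definition of $\tilde\alpha_t$ gives
$$
|\tilde\alpha_t-m|\le(1-\gamma c_0)^{t-1}|\alpha_1-m|+\gamma L\sum_{j=1}^{t-1}(1-\gamma c_0)^{t-1-j}|f(A_j)|.
$$
It follows that $\limsup_{t\to\infty}\|\tilde\alpha_t-m\|_{L^q}\le(L/c_0)\|f\|_{L^q(\pi)}$. By stationarity we may let $s\to\infty$ in (5), which yields
$$
\|\mathcal E_T\|_{L^q}\le C\sqrt{\frac{q\min\{LT,1/\gamma\}}{c_0}}+\frac{Lq\epsilon_1}{c_0\gamma(1-\eta)}.
$$
Markov's inequality with $q=z$ gives (6). $\square$
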